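# BETWEEN LOCAL ORTHOGONALITY AND FACETS: THE LIMITS OF FACE-BASED SEPARATION OF NONNEGATIVE SOURCE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric methods separate $n$ nonnegative sources from $m$ noiseless samples of $n$ mixtures by assuming that the samples span certain faces of the nonnegative orthant. Spanning the faces of dimension 1 (local orthogonality) makes the solution unique. Spanning those of dimension $n-1$ (Naanaa's facet hypothesis) leaves finitely many solutions.

This paper studies the solutions whose samples span all faces of dimension $k$. For $k>n/2$, their number can grow as $m^{n^2/(2(n-k))-O(n)}$, and this is tight. For $k\le n/2$ there are at most $m^{2k}$, while for infinitely many $n$ there can be $m^{n^{1-\varepsilon}}$ with $k=o(n)$. If mixing matrices must be nonnegative, uniqueness is guaranteed exactly when $k\le n/2$. The unique solution can be found in time $m^{O(k)}$. For $k=\lfloor\varepsilon n\rfloor$ it cannot be found in time $m^{n^{1-\varepsilon}}$, unless the randomized exponential time hypothesis fails.

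## 1. INTRODUCTION

In blind source separation, one observes mixtures of unknown signals and tries to recover the signals. The noiseless linear model is

$$X=AS, \tag{1}$$

where $A$ is a nonsingular $n\times n$ mixing matrix and the rows of the $n\times m$ matrix $S$ are the sources. Solutions that differ by the order and scale of the sources are counted as one. In spectroscopy and imaging the sources are often dependent but nonnegative, and $A$ is frequently nonnegative too.

Naanaa and Nuzillard [2] assumed local orthogonality: each source is the only active one in some sample. This condition, also called separability [3], gives a unique solution in polynomial time [4]. Naanaa [1] weakened it by asking only that the samples span each facet of the orthant. The sources are then among the extreme directions of the dual data cone, but any $n$ independent extreme directions form a solution. His DEDS algorithm therefore needs a further assumption, that the true sources maximize a Gram determinant.

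Later guarantees also add something to the position of the zeros. Volume criteria use a metric condition of sufficient scattering [5]. Abdolali and Gillis [6] require the true facets to hold more samples than the others. The closest work is that of Ge and Zou [7], who recover $A$ in polynomial time from faces of any dimension. They need a sample inside the convex hull of the other samples on each face, and a general position assumption. The hardness results of [4, 8] concern nonnegative factorization without such conditions.

We ask how far the spanning of faces can go on its own. Let $H_k$ be the hypothesis that the samples span every $k$-dimensional face of the orthant, so that [2] assumes $H_1$ and [1] assumes $H_{n-1}$. We prove the following about solutions satisfying $H_k$.

- With nonnegative mixing, uniqueness is guaranteed if and only if $k\le n/2$ (theorems 4 and 6).
- For fixed $n$ and $k>n/2$, the largest number of solutions grows as a power of $m$ whose exponent lies between $\frac{n^2}{2(n-k)}-2n$ and $\frac{n^2}{2(n-k)}$. This holds with or without nonnegative mixing (theorems 5 and 6).
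- With mixing of arbitrary sign, as in [1], no list of polynomial length can always contain the sources, even for $k=O(\sqrt n\log^2n)$. The upper bound $m^{2k}$ for $k\le n/2$ cannot be lowered to $m^{k^{1-\varepsilon}}$ (theorem 7).
- Under the randomized exponential time hypothesis, the time $m^{O(k)}$ cannot be lowered to $m^{k^{1-\varepsilon}}$. This holds even when the mixing is nonnegative, the solution is unique and only one source is unknown (theorem 11).

Section 2 collects the tools. Section 3 proves the upper bounds and section 4 turns them into an algorithm. Section 5 contains the three lower bounds, which are the main contribution. Section 6 concludes.

## 2. ELEMENTS FROM CONVEX GEOMETRY AND CODING

We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors and $1_Y$ for the indicator vector of a set $Y$. The notation $M\succeq0$ means entrywise nonnegativity. Throughout,

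$$1\le k\le n-1,\qquad j=n-k,\qquad h=\lfloor (n-1)/2\rfloor .$$

### 2.1 Cones and faces

A face of a convex cone is a subcone that contains two elements of the cone whenever it contains their sum. Extreme directions generate the one-dimensional faces. A cone is simplicial if linearly independent vectors generate it.

**Properties 1**

(i) *(Upper bound theorem [11].) For fixed $n$, a pointed $n$-dimensional cone with at most $m$ facets has $O(m^h)$ faces.*

(ii) *(From the Kruskal–Katona theorem [12].) Any $M$ distinct sets of size $n$ contain at least $M^{j/n}$ distinct subsets of size $j$.*

### 2.2 Polynomials over finite fields

Degrees are total degrees unless stated otherwise.

**Properties 2**

(i) *(Schwartz–Zippel.) A nonzero polynomial of degree at most $d$ vanishes on at most a fraction $d/q$ of $\mathbb F_q^t$.*

(ii) *([13, Theorem 1.5].) For every $\theta\in(0,1)$ there is $c>0$ such that the following holds when $d\le cq$. Let $g:\mathbb F_q^t\to\mathbb F_q$, and choose a polynomial of degree at most $d$ on each line. If these agree with $g$ on an average fraction $\rho>\theta$ of their lines, then some polynomial of degree at most $d$ agrees with $g$ on a fraction at least $\rho-\theta$ of $\mathbb F_q^t$.*

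## 3. METHOD

**Hypothesis $H_k$** *$S\succeq0$ and, for every $I\subset[n]$ of size $k$, the columns of $S$ that vanish outside $I$ have rank $k$.*

Hypothesis $H_k$ implies $H_{k'}$ for $k'\ge k$, and it implies that $S$ has rank $n$. It is unaffected by positive scaling of sources or samples, and by adding nonnegative samples.

**Problem 1** *Given $k$ and $X\in\mathbb R^{n\times m}$ of rank $n$, find the solutions of (1) in which $S$ satisfies $H_k$.*

Let $\mathscr C$ be the cone of nonnegative vectors in the row space of $X$. It is the image of the dual data cone of [1] under the isomorphism $y\mapsto y^TX$.

**Lemma 3** *If $X=AS$ and $S$ satisfies $H_k$, then any $j$ or fewer rows of $S$ generate a face of $\mathscr C$.*

Proof: The rows $s_i$ are independent, so it suffices to treat a set $J$ of exactly $j$ rows. Put $I=[n]\setminus J$. The vectors of $\mathscr C$ that vanish on all samples supported in $I$ form a face, which contains $s_l$ for $l\in J$.

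Let $y=\sum c_is_i$ belong to this face. By $H_k$, $c_i=0$ for $i\in I$. For $l\in J$, exchange one element of $I$ for $l$. By $H_k$, some column supported in the new set has a positive $l$-th entry. The value of $y$ at that sample is $c_l$ times this entry, so $c_l\ge0$. ∎

The next proof adapts a dimension count from the theory of stacked triangulations. See McMullen [9], and Murai and Nevo [10, Lemma 4.2], who follow Bagchi and Datta.

**Theorem 4** *Let $X=AS=A'S'$ with $A,A'\succeq0$. If $S$ satisfies $H_k$, $S'$ satisfies $H_{k'}$ and $k+k'\le n$, then the two solutions coincide. In particular, for $k\le n/2$, problem 1 has at most one solution with $A\succeq0$.*

Proof: Let $\sigma$ and $\sigma'$ be the cones generated by the rows of $S$ and $S'$. Both contain the rows of $X$, so $\sigma\cap\sigma'$ has dimension $n$.

Let $y$ be an extreme direction of $\sigma\cap\sigma'$, with $a$ positive coefficients on the rows of $S$ and $b$ on those of $S'$. At least $n-1$ of these $2n$ coefficients vanish, so $a+b\le n+1$. Since $(n-k+1)+(n-k'+1)\ge n+2$, we have $a\le n-k$ or $b\le n-k'$. By symmetry, assume the former.

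By lemma 3, $y$ lies in a face of $\mathscr C$ contained in $\sigma$. This face contains the $b$ rows of $S'$ that make up $y$, so these rows lie in $\sigma\cap\sigma'$. Extremality gives $b=1$. Then $y$ is extreme in $\mathscr C$ by lemma 3, so $a=1$. Thus every extreme direction of $\sigma\cap\sigma'$ is a source of both solutions, and there are at least $n$ such directions. ∎

The proof only needs a common interior point of $\sigma$ and $\sigma'$. It therefore also applies, whatever the signs of $A$ and $A'$, when the columns of $S$ and $S'$ sum to one.

**Theorem 5** *Problem 1 has at most $m^{kn/j}$ solutions, hence at most $m^{2k}$ when $k\le n/2$. For fixed $n$ it has $O(m^{hn/j})$ solutions.*

Proof: By lemma 3, a solution is a set of $n$ extreme directions of $\mathscr C$, any $j$ of which generate a face. If $\mathscr C$ has $F$ faces of dimension $j$, property 1-(ii) allows at most $F^{n/j}$ solutions. Each such face is cut out by $k$ samples, so $F\le m^k$. Property 1-(i) gives $F=O(m^h)$. ∎

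## 4. ALGORITHM

The same observation lists all the solutions.

**Function 1** Faces$(X,k)$

1. For each $k$ columns of $X$, form the face of $\mathscr C$ that vanishes on them.
2. Keep the faces that are simplicial of dimension $j$, and compute their extreme directions.
3. For each $\lceil n/j\rceil$ kept faces with exactly $n$ extreme directions in all, let $S$ have these directions as rows.
4. If $S$ satisfies $H_k$, output $(XS^\dagger,S)$, where $S^\dagger$ is the pseudo-inverse.

Lemma 3 shows that no solution is missed. Step 2 is done by linear programming, which detects implicit equalities and redundant inequalities. Step 4 needs $\binom nk\le m^k$ rank computations. The total time is $m^{O(kn/j)}$, up to a factor polynomial in the bit length. For $k\le n/2$ this is $m^{O(k)}$, and at most one output has $A\succeq0$.

## 5. RESULTS

### 5.1 Faces above half the dimension

For $k>n/2$ we have $j\le h$. Put

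$$E=n\left(\lfloor h/j\rfloor-1\right)+(h\bmod j).$$

**Theorem 6** *Let $n/2<k\le n-1$. For every integer $\mu\ge3$ there is a matrix $X$ with at most $n2^{n+1}\mu$ columns for which problem 1 has at least $2^n\mu^E$ solutions with entrywise positive $A$. Two of them have no source in common.*

We start from the squared polynomials that prove cyclic polytopes neighborly [11], and replace each vertex by a small polytope of possible sources.

Proof: Put $d_l=\lfloor h/j\rfloor$ for $2\le l\le n$, and $d_1=\lfloor h/j\rfloor+(h\bmod j)$. Any $j$ of these numbers sum to at most $h$. Let $\Pi_l\subset\mathbb R^{2d_l-1}$ be the product of a segment and $d_l-1$ convex $\mu$-gons. There are $2^n\mu^E$ choices $\omega=(\omega^1,\dots,\omega^n)$ of one vertex from each $\Pi_l$.

For a real polynomial $f$ of degree less than $n$, call $(f(l),f'(l),\dots,f^{(2d_l-1)}(l))$ its *jet* at $l$. For $w\in\Pi_l$, and for $J\subset[n]$ of size $j$, put

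$$\lambda_{l,w}(f)=f(l)+\sum_{i=1}^{2d_l-1}w_if^{(i)}(l),\qquad f_J(\xi)=\prod_{l\in J}(\xi-l)^{2d_l}.$$

The degree of $f_J$ is at most $2h<n$. Let $T_\omega$ be the matrix that maps $(f(l))_l$ to $(\lambda_{l,\omega^l}(f))_l$, and fix a nonsingular matrix $A_0$ with positive entries.

As the polytopes are shrunk toward the origin, $T_\omega$ tends to the identity. We may therefore assume that:

- $T_\omega$ is nonsingular and $A_0T_\omega^{-1}$ is positive, for every $\omega$;
- $\lambda_{l,w}(f_J)>0$ whenever $l\notin J$;
- forms $\lambda_{l,w}$ with different $l$ are not proportional.

By Hermite interpolation, the jets at the points of $J$ can be prescribed freely. Let $G_J$ consist of:

- the zero polynomial;
- a basis of the space $K_J$ of polynomials whose jets on $J$ vanish;
- for each $l\in J$ and each facet inequality $\beta_0+\beta^Tw\ge0$ of $\Pi_l$, a polynomial with jet $(\beta_0,\beta)$ at $l$ and zero jets on $J\setminus\{l\}$.

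The samples are the polynomials $f=f_J+\eta g$, for all $J$ and all $g\in G_J$. Here $\eta>0$ is so small that $\lambda_{l,w}(f)>0$ for $l\notin J$. The corresponding column of $X$ is $A_0(f(1),\dots,f(n))^T$. The bound on the number of columns follows from $|G_J|\le2n\mu$.

Fix $\omega$, and put $A=A_0T_\omega^{-1}$ and $S=A^{-1}X$. The entries of $S$ are the numbers $\lambda_{l,\omega^l}(f_J+\eta g)$. They are positive for $l\notin J$. For $l\in J$ they equal $0$ or $\eta(\beta_0+\beta^T\omega^l)$. Hence $S\succeq0$.

The samples on which the rows in $J$ vanish include $f_J$. Their span thus contains $K_J$ and the polynomials attached to the facets through $\omega^l$, for $l\in J$. Its dimension is at least

$$\Big(n-\sum_{l\in J}2d_l\Big)+\sum_{l\in J}(2d_l-1)=k,$$

so $H_k$ holds. Finally, $X$ has rank $n$ and different pairs $(l,w)$ give nonproportional forms, so they give different sources. ∎

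We have $E\ge n^2/(2j)-2n$, while the exponent $hn/j$ of theorem 5 is at most $n^2/(2j)$. The two exponents are asymptotically equal when $j=o(n)$. Since also $E\ge h-j\ge k-n/2-1$, they have the same order whenever $k\ge(1/2+\varepsilon)n$.

### 5.2 Faces below half the dimension

Without a sign constraint on $A$, uniqueness already fails for $k=2$. Index the samples by an $(n-1)\times2$ grid. The row indicators, together with either column indicator, satisfy $H_2$ and span the same space. For larger $k$ the ambiguity can be far greater.

**Theorem 7** *For every $\varepsilon>0$ there are $\delta>0$ and, for infinitely many $n$, instances of problem 1 with $k\le n^{1-\delta}$ and at least $m^{n^{1-\varepsilon}}$ solutions. For infinitely many $n$ there are also instances with $k=O(\sqrt n\log^2n)$ and $m^{\Omega(\log n)}$ solutions. The same bounds hold for the number of distinct sources occurring in these solutions.*

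The solutions will be indexed by words of a Reed–Muller code. Hypothesis $H_k$ will follow from the classical decoding of these codes along lines [14].

Proof: Take a prime $p$ and integers $t\ge2$ and $1\le d\le p-2$. Put

$$r=\binom{t+d}{t},\qquad n=p^t+r,\qquad k=r+2+d\,\frac{p^t-1}{p-1}.$$

The polynomials of degree at most $d$ on $\mathbb F_p^t$ form a space of dimension $r$. Choose points $y_1,\dots,y_r$ at which evaluation is bijective. There are integers $0\le g_{xl}<p$ with $P(x)\equiv\sum_lg_{xl}P(y_l)\pmod p$ for every such polynomial $P$ and every point $x$. For $u\in\mathbb R^r$ put

$$L_x(u)=\sum_lg_{xl}u_l,\qquad \tau(u)=\frac{\sum_lu_l}{\lfloor r/2\rfloor+\kappa},\qquad \kappa=\frac1{4p}.$$

*The data.* The columns of $X$ are the coefficient vectors of linear forms in $(v,u)\in\mathbb R^{p^t}\times\mathbb R^r$. For each point $x$ and each integer $0\le a<rp$, take

$$\alpha_{x,a}=v_x-2aL_x(u)+a^2\tau(u).$$

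Next, consider any $l\in[r]$, any set $Y$ of $d+1$ points on a line through $y_l$, and any integers $0\le a_x<rp$ for $x\in Y$. Interpolate the $a_x$ modulo $p$ by a polynomial of degree at most $d$ on the line. If its value $b$ at $y_l$ is $0$ or $1$, take

$$\beta=2\sum_{x\in Y}\alpha_{x,a_x}+u_l-b\,\tau(u). \tag{2}$$

In all, $m\le n^{3d+5}$.

*The solutions.* Let $\omega\in\{0,1\}^r$ have $\lfloor r/2\rfloor$ ones, and put $a_x^*=L_x(\omega)$. For $i\in[r]$ define $z_i=(v,u)$ by

$$u=\omega+\kappa e_i,\qquad v_x=2a_x^*L_x(u)-(a_x^*)^2.$$

Let $W$ have as rows the $p^t$ vectors $(e_x,0)$ and the $r$ vectors $z_i$, and put $S=WX$. Since $\tau(u)=1$,

$$\alpha_{x,a}(z_i)=(a-a_x^*)(a-a_x^*-2\kappa g_{xi}).$$

This is $0$ if $a=a_x^*$, and at least $1/2$ otherwise.

If some $a_x$ in (2) differs from $a_x^*$, then $\beta(z_i)\ge1-b\ge0$. Otherwise interpolation gives $b=\omega_l$, so $\beta(z_i)$ is $\kappa$ for $i=l$ and $0$ for $i\ne l$. All the forms are nonnegative on $(e_x,0)$. Hence $S\succeq0$, and $S$ contains the columns

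$$(e_x,0)\ \text{ for all }x,\qquad (2\cdot1_Y,\ \kappa e_l)\ \text{ for all pairs }(l,Y)\text{ as above}. \tag{3}$$

Let $I$ be a set of $k$ row indices. At least $k-r$ of them are points of $\mathbb F_p^t$. There are $(p^t-1)/(p-1)$ lines through $y_l$, so for every $l$ one of them carries $d+1$ of these points. The columns (3) supported in $I$ therefore have rank $k$. Thus $H_k$ holds, $W$ is nonsingular, and $(W^{-1},S)$ is a solution.

*The count.* Different $\omega$ give different sources $z_iX$. Their number is at least $\binom r{\lfloor r/2\rfloor}\ge2^{r/2}$, which is $m^{\Omega(r/(d\log n))}$.

For the first claim, fix $t\ge2/\varepsilon$, take $d=\lfloor p^{1-1/t}\rfloor$ and let $p\to\infty$. Then $k=O(n^{1-1/t^2})$, and the exponent is $\Omega(p^{t-2+1/t}/\log p)$, which eventually exceeds $n^{1-2/t}$. For the second claim, take $t=2$ and $d=\lceil\log^2p\rceil$. ∎

### 5.3 The cost of the unique solution

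By theorem 4, nonnegative mixing removes this ambiguity. We now show that it does not remove the running time.

The randomized exponential time hypothesis states that randomized algorithms for 3-SAT need time exponential in the number of variables. By isolation [16] and sparsification [15], it rules out finding, in time $2^{o(N)}$, the solution of a uniquely satisfiable 3-CNF formula with $N$ literal occurrences.

Fix such a formula and a constant $t\ge2$. Put $b=\lceil N^{1/t}\rceil$, and let $\mathbb F=\mathbb F_q$ for a prime $q=\Theta(b\log b)$. Asymptotic notation refers to $N\to\infty$. The next two lemmas use standard techniques from probabilistically checkable proofs [17, 18]. We prove them in the form needed here, where the encoding must be unique.

**Lemma 8** *In polynomial time one can construct $d=O(b)$ and $O(1)$ identities in an unknown function $Q:\mathbb F^{t+1}\to\mathbb F$, such that:*

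(i) *the identities at a point $x$ involve only the values of $Q$ on $t$ planes $\Lambda_1(x),\dots,\Lambda_t(x)$;*

(ii) *exactly one polynomial $Q^*$ of degree at most $d$ satisfies them everywhere, and the satisfying assignment can be read from its values;*

(iii) *any other polynomial of degree at most $d$ satisfies them on a fraction $o(1)$ of the points.*

Proof: Place the occurrences on the grid $\Omega=\{0,\dots,b-1\}^t\subset\mathbb F^t$. Encode an assignment by the function $P_0$ giving the value of the variable at each occurrence, and $0$ at unused grid points. Let $\pi_1$ cycle the occurrences of each variable, and let $\pi_2$ cycle those of each clause.

A function $P_0$ encodes a satisfying assignment if and only if $O(1)$ expressions vanish on $\Omega$. They express that $P_0$ is Boolean, vanishes at unused points, equals $P_0\circ\pi_1$ and satisfies each clause. They have degree at most 3 in $P_0$, $P_0\circ\pi_1$, $P_0\circ\pi_2$ and $P_0\circ\pi_2^2$, with known functions as coefficients. Extend all known functions on $\Omega$ to polynomials of degree less than $b$ in each variable.

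Call *line operation* a map
$$G\mapsto\sum_{c=0}^{b-1}M_c(y)\,G(y_1,\dots,y_{a-1},c,y_{a+1},\dots,y_t),$$
where the $M_c$ are known. Lagrange interpolation in one variable is a line operation. So $t$ of them produce the polynomial $RG$ that has degree less than $b$ in each variable and equals $G$ on $\Omega$.

On $\Omega$, composition with a permutation that changes only one coordinate is also a line operation. Every permutation of $\Omega$ is a product of $2t-1$ such permutations. This is Clos–Beneš routing, obtained by repeated edge coloring of regular bipartite multigraphs.

Hence there is a list $P_0,\dots,P_C$, with $C=O(1)$, that includes $RP_0$ and $RG$ for each of the above expressions $G$. Each term after $P_0$ is defined from earlier ones by a line operation or by an expression of degree at most 3. Impose these definitions, together with $P_0=RP_0$ and $RG=0$. Finally, substitute $P_i(y)=Q(i,y)$ and impose $Q(\lambda,y)=\sum_i\ell_i(\lambda)Q(i,y)$, where the $\ell_i$ are the Lagrange polynomials on $\{0,\dots,C\}$.

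Claim (i) holds for the planes through $x=(\lambda,y)$ parallel to the $\lambda$ and $y_a$ axes. The solutions correspond bijectively to satisfying assignments and have degree $O(b)$, which gives (ii). For any other $Q$ of degree at most $d$, the two sides of some identity differ by a nonzero polynomial of degree $O(b)=o(q)$. Property 2-(i) gives (iii). ∎

From now on, all polynomials have degree at most $d$.

**Lemma 9** *Fix $\gamma,\eta\in(0,1)$. For large $N$ and any $g:\mathbb F^{t+1}\to\mathbb F$, there is a set $\mathcal Q$ of $O(1)$ polynomials for which at most a fraction $\eta$ of the lines are bad. A line is bad if some polynomial on it agrees with $g$ at $\gamma q$ or more points and is not the restriction of a member of $\mathcal Q$.*

Proof: Put $\theta=\gamma\eta/8$. Let $\mathcal Q$ consist of the polynomials that agree with $g$ on a fraction at least $\theta$ of the space. Two of them agree with each other on a fraction $o(1)$, so $|\mathcal Q|=O(1)$ by inclusion–exclusion.

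Let $U$ be the set where $g$ agrees with a member of $\mathcal Q$. Obtain $g'$ by giving $g$ independent uniform values on $U$. There are $q^{o(q^{t+1})}$ polynomials. Each agrees with $g'$ at $\theta q^{t+1}$ or more points of $U$ with probability at most $(2q^{-\theta})^{q^{t+1}}$. So we can fix $g'$ such that every polynomial agrees with it on a fraction at most $2\theta$ of the space.

The polynomial that makes a line bad agrees with $g$ at only $O(d)$ points of $U$. It thus agrees with $g'$ on a fraction at least $\gamma-o(1)$ of the line. If more than a fraction $\eta$ of the lines were bad, the average agreement would be at least $4\theta$. Property 2-(ii) would give a polynomial with agreement at least $3\theta$, a contradiction. ∎

For $x,f,v_1,v_2\in\mathbb F^{t+1}$, define a *window* as the union of the flats

$$V_a=\operatorname{aff}(\Lambda_a(x)\cup\{f\})+\operatorname{span}(v_1,v_2),\qquad a=1,\dots,t.$$

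It has at most $tq^5$ points. A function on the window is *admissible* if it is a polynomial on each $V_a$ and satisfies the identities at $x$. The restriction of $Q^*$ is admissible.

**Lemma 10** *Fix $\rho>0$ and an integer $L\ge1$, and let $N$ be large. Let $D\subset\mathbb F^{t+1}$ have density at least $\rho$, with a list of at most $L$ values at each of its points. Then every point $f$ lies in a window on which any admissible function that respects the lists equals $Q^*$.*

Proof: Cover the lists by functions $g_1,\dots,g_L$. Put $\gamma=\rho/(4L)$, and apply lemma 9 to each $g_i$ with $\eta=\gamma/(4tL)$. Let $\mathcal Q$ be the union of the resulting sets, and call a line bad if it is bad for some $g_i$. At most a fraction $\gamma/(4t)$ of the lines are bad. By lemma 8-(iii), choose $x$ at which every member of $\mathcal Q\setminus\{Q^*\}$ violates an identity.

Choose $v_1,v_2$ uniformly. Two independent uniform points of $V_a$ can be written $u_i+c_{i1}v_1+c_{i2}v_2$, for $i=1,2$, with the $u_i$ and $c_{il}$ independent of $v_1,v_2$. The uniform matrix $(c_{il})$ is invertible with probability $1-o(1)$. In that case the two points are independent and uniform in $\mathbb F^{t+1}$. Consequently:

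- by Chebyshev's inequality, $D$ has density at least $\rho/2$ in every $V_a$, with probability $1-o(1)$;
- by Markov's inequality, every $V_a$ has a fraction at most $\gamma/2$ of bad lines, with probability at least $1/2-o(1)$.

Moreover, the members of $\mathcal Q$ take distinct values at $f+v_1$ with probability $1-o(1)$. Fix $v_1,v_2$ with all three properties.

Let $G$ be admissible and respect the lists. On $V_a$ it agrees with some $g_i$ on a fraction at least $2\gamma$ of the points. Hence, on a fraction at least $\gamma$ of the lines of $V_a$, it agrees with $g_i$ at $\gamma q$ or more points. If $G|_{V_a}$ were not the restriction of a member of $\mathcal Q$, property 2-(i) would make a fraction at least $\gamma-o(1)$ of the lines of $V_a$ bad, which is excluded.

So $G$ equals a member of $\mathcal Q$ on each $V_a$. This member is the same for all $a$, because every $V_a$ contains $f+v_1$. It satisfies the identities at $x$, so it is $Q^*$. ∎

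**Theorem 11** *Fix $0<\varepsilon\le1/2$ and assume the randomized exponential time hypothesis. Consider the instances of problem 1 with $k=\lfloor\varepsilon n\rfloor$ that have a solution with $A\succeq0$. No algorithm finds this unique solution in time $O(m^{n^{1-\varepsilon}})$. This remains true when $X$ has entries in $\{0,\dots,n\}$ and $A$ is a 0–1 matrix that differs from the identity only in its last row.*

Proof: Fix $t>10/\varepsilon$ and a set $T\subset\mathbb F$ of size $\lfloor\varepsilon q/3\rfloor$. Put $Z=\mathbb F^{t+1}\times\mathbb F^2$ and $n=|Z|+1$. We say that $(x,\alpha,\beta)\in Z$ lies *above* $x$, and that a function $G$ *marks* it if $\alpha G(x)+\beta\in T$. The set $M$ marked by $Q^*$ has density at most $\varepsilon/3$ in $Z$.

Call $Y\subset Z$ *blocking* if it lies above a window on which every admissible function marks an element of $Y$. Every blocking set meets $M$.

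*The data.* Index the first $n-1$ rows by $Z$. Let $S$ have the following nonnegative columns:

- $(1_Y,\ |Y\cap M|-1)$ for each blocking set $Y$;
- $(e_z,\ 1_M(z))$ for each $z\in Z$;
- $(0,1)$.

Let $A$ be the matrix that adds the rows indexed by $Z\setminus M$ to the last row. The columns of $X=AS$ are

$$(1_Y,\ |Y|-1),\qquad(e_z,1),\qquad(0,1).$$

They do not involve $M$. We can therefore compute $X$ from the formula by enumerating the windows, the functions on them and the sets above them. This takes time $2^{O(q^7)}$, and in particular $m\le2^{O(q^7)}$.

*The hypothesis.* Let $I$ be a set of $k$ rows. If it contains the last row, the columns of the last two kinds give rank $k$. Otherwise put $B=I\setminus M$, which has density at least $\varepsilon/2$ in $Z$. Each $z\in B$ has the column $(e_z,0)$. It remains to find, for each $z\in I\cap M$, a blocking set $Y$ with $z\in Y\subset B\cup\{z\}$. Its column is $(1_Y,0)$, and these columns complete the rank.

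Let $D$ be the set of points above which $B$ has at least $\varepsilon q^2/4$ elements. Its density is at least $\varepsilon/4$. At $x\in D$, list the values $c$ such that $\alpha c+\beta\notin T$ for all $(x,\alpha,\beta)\in B$.

For uniform $(\alpha,\beta)$, the values $\alpha c+\beta$ are uniform and pairwise independent as $c$ varies. By Chebyshev's inequality, $\ell$ of them all avoid $T$ with probability at most $q/(\ell|T|)$. Each list therefore has at most $4q/(\varepsilon|T|)=O(1)$ values.

Let $z\in I\cap M$ lie above $f$, and take the window given by lemma 10. Let $Y$ consist of $z$ and the elements of $B$ above this window. An admissible function that marks no element of $Y\cap B$ respects the lists. It then equals $Q^*$ and marks $z$. So $Y$ is blocking, and $H_k$ holds.

*The running time.* By theorem 4, the algorithm must return $(A,S)$. The zero pattern of $A$ gives $M$, which gives $Q^*$ and hence the satisfying assignment. Since $n=q^{t+3}+1$ and $7+(1-\varepsilon)(t+3)<t$, the total time would be

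$$2^{O\left(q^{7+(1-\varepsilon)(t+3)}\right)}=2^{o(N)}.\qquad∎$$

## 6. CONCLUSION

With nonnegative mixing, local orthogonality can be weakened exactly halfway toward the facet hypothesis of [1] before a selection criterion becomes necessary. Beyond that point, the number of solutions has exponent $n^2/(2(n-k))-O(n)$. Below it, the exponent $O(k)$ of face enumeration cannot in general be lowered to $k^{1-\varepsilon}$. This is unconditional for listing the solutions with mixing of arbitrary sign, and conditional for finding the one with nonnegative mixing.

Our constructions allow $m$ to be superpolynomial in $n$, and they do not address noise. We also leave open whether the number of solutions is bounded by a fixed polynomial in $m$ when $k=O(\sqrt n)$.

## REFERENCES

[1] W. Naanaa, A geometric approach to blind separation of nonnegative and dependent source signals, Proc. EUSIPCO (2010).

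[2] W. Naanaa and J.-M. Nuzillard, Blind source separation of positive and partially correlated data, Signal Processing 85 (2005) 1711–1722.

[3] D. Donoho and V. Stodden, When does non-negative matrix factorization give a correct decomposition into parts?, Proc. NIPS (2003).

[4] S. Arora, R. Ge, R. Kannan, A. Moitra, Computing a nonnegative matrix factorization – provably, Proc. STOC (2012).

[5] X. Fu, K. Huang, N. D. Sidiropoulos, On identifiability of nonnegative matrix factorization, IEEE Signal Processing Letters 25 (2018).

[6] M. Abdolali and N. Gillis, Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms, SIAM J. Math. Data Sci. 3 (2021).

[7] R. Ge and J. Zou, Intersecting faces: non-negative matrix factorization with new guarantees, Proc. ICML (2015), arXiv:1507.02189.

[8] S. Vavasis, On the complexity of nonnegative matrix factorization, SIAM J. Optim. 20 (2009).

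[9] P. McMullen, Triangulations of simplicial polytopes, Beiträge Algebra Geom. 45 (2004).

[10] S. Murai and E. Nevo, On the generalized lower bound conjecture for polytopes and spheres, Acta Math. 210 (2013), arXiv:1203.1720.

[11] G. M. Ziegler, Lectures on Polytopes (Springer, 1995).

[12] L. Lovász, Combinatorial Problems and Exercises (North-Holland, 1979), Problem 13.31.

[13] P. Harsha, M. Kumar, R. Saptharishi, M. Sudan, An improved line-point low-degree test, arXiv:2311.12752.

[14] S. Yekhanin, Locally decodable codes, Found. Trends Theor. Comput. Sci. 6 (2012).

[15] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001).

[16] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi, The complexity of Unique k-SAT: an isolation lemma for k-CNFs, J. Comput. Syst. Sci. 74 (2008).

[17] A. Polishchuk and D. Spielman, Nearly-linear size holographic proofs, Proc. STOC (1994).

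[18] S. Arora and M. Sudan, Improved low-degree testing and its applications, Combinatorica 23 (2003).
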